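\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,total={6.5in,8.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notations}{Notations}
\newcommand{\U}{\mathcal U}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bL}{\boldsymbol L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title[Sharp error bounds for sparse Gaussian processes]{Sparse Gaussian Processes for nonlinear PDEs: sharp error bounds and the minimal number of inducing points}
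\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sparse Gaussian process (SGP) method of Meng and Yang solves a nonlinear partial differential equation (PDE) from $N$ samples, in a space generated by $M\le N$ inducing points. Their error bound contains the unknown minimizer and gives no convergence rate. This article provides an a priori analysis. For general kernels, we prove convergence in the norm of the reproducing kernel Hilbert space (RKHS) whenever the regularization parameter is $o(N)$ and at least the Nystr\"om error.

For the Gaussian kernel we find the exact convergence exponent. Consider a stable PDE in dimension $d\ge2$, on a domain with a piecewise rational boundary, whose nonlinearity is an entire function of $D$ linearly independent differential operators with constant coefficients. With $N_\Omega$ random samples and $M_\Omega$ random inducing points in the interior, the worst-case uniform error over a ball of the RKHS is
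\[
\exp\Big(-\frac{1+o(1)}{2d}\,(d!\,n)^{1/d}\log n\Big),\qquad n=\min\{N_\Omega,DM_\Omega\}.
\]
Hence a fraction $1/D$ of the samples is necessary and sufficient to retain the exponent of the full Gaussian process method, and no method using the same data has a better exponent. We also give a sharp bound in the RKHS norm.
\end{abstract}

\maketitle

\section{Introduction}

This work studies the accuracy of sparse Gaussian processes (SGPs) as solvers of nonlinear partial differential equations (PDEs). The Gaussian process (GP) method of \cite{CHOS} looks in a reproducing kernel Hilbert space (RKHS) $\U$ for a function of least norm that satisfies the PDE at $N$ samples. If the PDE involves $D$ linear operators, each interior sample contributes $D$ basis functions, and the resulting covariance matrix is expensive to factorize. Meng and Yang \cite{MY} keep all the samples but use only the basis functions of $M$ inducing points. In their experiments, little accuracy is lost even when $M<N/2$.

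The main theorem of \cite{MY}, Theorem 3.7 there, bounds the RKHS norm of the error by four terms. Two of them contain the unknown solution $\bz^\dagger$ of the discrete problem, and their decay is discussed only when the sparse and the full covariance matrices agree. The accompanying bound on the Nystr\"om error \cite[Theorem 3.10]{MY} is never smaller than a multiple of $N/M$. These results do not say how far the approximation space can be compressed, which is the question posed in \cite[Problem 1]{MY}. We address the following worst-case form of that question.

\begin{problem}\label{prob}
Determine the error of the SGP method, uniformly over solutions in a ball of $\U$, in terms of $N$ and $M$. Find the least ratio $M/N$ for which this error decays with the same exponent as the error of the GP method.
\end{problem}

For the full GP method, the authors of \cite{BCHOS} derive algebraic Sobolev rates from a stability estimate for the PDE. Convergence in the RKHS norm, without a rate, is proved in \cite{BEH}, and posterior contraction for noisy data is studied in \cite{GW}. Oversampled collocation with kernel translates is analyzed in \cite{CLS,BS}, where the required amount of oversampling is not determined sharply. For regression, the number of inducing points is estimated up to constant or logarithmic factors in \cite{RCR,MM,BRW}. From that literature we take the principle that the Nystr\"om error should not exceed the regularization parameter.

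For the Gaussian kernel, the classical interpolation estimates on a cube have the form $\exp(-c|\log h|/h)$, where $h$ is the fill distance and $c$ is not sharp \cite{Wendland,RZ}. For $n$ random points, $h$ is of order $(\log n/n)^{1/d}$, so these estimates also lose a power of $\log n$ in the exponent. On an interval, the minimal error of approximation from $n$ values is $(n!)^{-1/2}$ up to exponential factors \cite{KS}. Problem \ref{prob} requires the exact constant in the exponent in several dimensions, with derivative functionals and nonlinear constraints. To our knowledge, this constant was not known even for the full GP method.

We obtain the following results. Here $N_\Omega$ and $M_\Omega$ count the interior points, and
\begin{equation}\label{Lambda}
\Lambda(n):=\frac1{2d}(d!\,n)^{1/d}\log n .
\end{equation}
\begin{enumerate}
\item For general kernels and uniquely solvable PDEs, the SGP method with a computable regularization parameter converges in $\U$ as $M\to\infty$, however large $N/M$ is (Theorem \ref{thm:conv}).
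\item For the Gaussian kernel and stable PDEs with entire nonlinearities, the uniform error is at most $e^{-(1-o(1))\Lambda(n)}$ with $n=\min\{N_\Omega,DM_\Omega\}$. We also bound the error in $\U$ without reference to $\bz^\dagger$ (Theorem \ref{thm:main}).
\item For the same kernel, the Nystr\"om error is at most $Ne^{-(2-o(1))\Lambda(DM_\Omega)}$ (Theorem \ref{thm:nys}).
\item Both bounds in (2) are sharp (Theorem \ref{thm:low}). In this setting, the ratio sought in Problem \ref{prob} is $1/D$ (Corollary \ref{cor}).
\end{enumerate}

The main new tool is Proposition \ref{pro:norming}. It says that $D$ derivative conditions at each of $(1+\varepsilon)k^d/(D\,d!)$ random points control all polynomials of degree $k$, with a loss of only $e^{O(k)}$. It can be seen as a quantitative relative of the theorem of Alexander and Hirschowitz on generic multiple points \cite{AH}, which we do not use. Its proof borrows the trace argument of Landau \cite{Landau}, the leading-monomial analysis of Wronskians \cite{BD}, and the log-determinant potential used for linear bandits \cite{APS}.

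Section \ref{sec:summary} explains the results on an elliptic equation, and Section \ref{sec:general} states them in general. Section \ref{sec:examples} checks the assumptions on examples, and Section \ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\begin{notations}
We write $|\cdot|$ for the Euclidean norm and $\|A\|$ for the norm of a linear map $A$. The pairing of $\U^*$ with $\U$ is $[\cdot,\cdot]$, and $\mathcal K:\U^*\to\U$ is the Riesz map. The space of real polynomials of total degree at most $k$ is $\PP_k$. For a polynomial or a vector of polynomials $p$, $\|p\|$ is the Euclidean norm of its monomial coefficients. For a function $v$, a set $E$, and a list of points $X=(x_1,\dots,x_J)$, we put
\[
\|v\|_{s,E}:=\max_{|\alpha|\le s}\sup_E|\partial^\alpha v|,\qquad |v|_X^2:=\frac1J\sum_{j=1}^J|v(x_j)|^2 .
\]
The Taylor polynomial of $v$ of degree $k$ at the origin is $T_kv$. The positive constants $c,C$ vary between occurrences. They never depend on the numbers of points, on polynomial degrees, on the regularization parameter, or on the solution within a given ball.
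\end{notations}

\section{An Overview of the Results for an Elliptic Equation}\label{sec:summary}

Let $\Omega\subset\R^2$ be a convex polygon. The model problem of \cite{MY} is
\begin{equation}\label{model}
\Delta u^*-u^*(\partial_1u^*+\partial_2u^*)=f\ \text{ in }\Omega,\qquad u^*=g\ \text{ on }\partial\Omega .
\end{equation}
It involves the $D=3$ operators $\mathrm{Id}$, $\partial_1+\partial_2$, and $\Delta$. The SGP method applies them to the kernel at each interior inducing point, adds the kernel translates at the boundary inducing points, and fits \eqref{model} at all samples in the span of these functions. For the Gaussian kernel and uniform random points, Corollary \ref{cor} gives the worst-case uniform error
\[
\exp\big(-(1+o(1))\sqrt{n/8}\,\log n\big),\qquad n=\min\{N_\Omega,3M_\Omega\}.
\]
The exponent improves with $M_\Omega$ until $M_\Omega=N_\Omega/3$, and it is constant from there on.

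A dimension count suggests this formula. Functions in the unit ball of the Gaussian RKHS are within $e^{O(k)}k^{-k/2}$ of $\PP_k$, and $\dim\PP_k\sim k^d/d!$. There are $N_\Omega$ interior equations and $DM_\Omega$ interior basis functions, while the boundary accounts for only $O(k^{d-1})$ dimensions. One may therefore hope to resolve the degree $k=(d!\,n)^{1/d}$, and then $\frac k2\log k\sim\Lambda(n)$.

Two difficulties stand between this count and a proof. First, the $D$ functionals at an inducing point must be shown to act as $D$ independent conditions, in a quantitative sense and with almost no oversampling. Second, the quadratic term in \eqref{model} doubles the degree of a polynomial, which appears to require $2^d$ times as many samples. Appendix \ref{app:sampling} deals with the first difficulty and Appendix \ref{app:upper} with the second.

\section{A General Framework for the Error Analysis}\label{sec:general}

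We first recall the method and prove its convergence for general kernels. We then state the upper and lower bounds for the Gaussian kernel.

\subsection{The SGP Method}
Let $\Omega\subset\R^d$ be bounded and open, and let $\Gamma\subset\partial\Omega$ be the compact set carrying the boundary or initial conditions. Let $\U$ be a separable RKHS with kernel $K$. Consider bounded linear operators
\[
\bL=(L_1,\dots,L_D):\U\to C(\overline\Omega)^D,\qquad \bL^b=(L^b_1,\dots,L^b_{D_b}):\U\to C(\Gamma)^{D_b}.
\]
Our $D$ counts only the interior operators, so it corresponds to $D-D_b$ in \cite{MY}. Given continuous functions $P$ and $B$, suppose that $u^*\in\U$ solves
\begin{equation}\label{pde}
\begin{cases}
\mathcal P(u^*)(x):=P(x,\bL u^*(x))=f(x),&x\in\Omega,\\
\mathcal B(u^*)(x):=B(x,\bL^b u^*(x))=g(x),&x\in\Gamma.
\end{cases}
\end{equation}

The samples form lists $X_\Omega$ in $\Omega$ and $X_\Gamma$ in $\Gamma$, of lengths $N_\Omega$ and $N_\Gamma$. The inducing points form lists $\widehat X_\Omega$ in $\Omega$ and $\widehat X_\Gamma$ in $\Gamma$, of lengths $M_\Omega$ and $M_\Gamma$. We set $N=N_\Omega+N_\Gamma$ and $M=M_\Omega+M_\Gamma$.

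Let $\bpsi$ collect the functionals $\delta_x\circ L_i$ for $x\in X_\Omega$ and $\delta_x\circ L_i^b$ for $x\in X_\Gamma$. Define $\bphi$ in the same way from the inducing points. Let $\Pi$ be the orthogonal projection of $\U$ onto $\U_Q:=\operatorname{span}\mathcal K\bphi$. For $\gamma>0$, the SGP method \cite{MY} computes a minimizer $(u^\dagger,\bz^\dagger)$ of
\begin{equation}\label{sgp}
\begin{cases}
\min\limits_{u\in\U_Q,\ \bz}\ |[\bpsi,u]-\bz|^2+\gamma\|u\|_\U^2\\
\text{s.t. } P(x,z_x)=f(x)\text{ for }x\in X_\Omega,\quad B(x,z_x)=g(x)\text{ for }x\in X_\Gamma,
\end{cases}
\end{equation}
where $z_x$ is the block of $\bz$ attached to the sample $x$. Minimizers exist because the objective is coercive on a nonempty closed subset of a finite-dimensional space.

The Gram matrices of $\mathcal K\bpsi$ and $\Pi\mathcal K\bpsi$ are denoted by $\mathcal K(\bpsi,\bpsi)$ and $\mathcal Q(\bpsi,\bpsi)$. The second is the Nystr\"om approximation of the first, and we measure its error by
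\[
\nu:=\|\mathcal K(\bpsi,\bpsi)-\mathcal Q(\bpsi,\bpsi)\|\ \le\ \tau:=\tr\big(\mathcal K(\bpsi,\bpsi)-\mathcal Q(\bpsi,\bpsi)\big).
\]
The number $\tau$ is the trace term in the variational bound of \cite{Titsias}. It is computed from diagonal entries and does not depend on $f$ or $g$. When $\nu=0$, we also allow $\gamma=0$. By this we mean the GP method, which minimizes $\|u\|_\U$ under the constraints of \eqref{sgp} with $\bz=[\bpsi,u]$.

\subsection{Convergence for General Kernels}
The analysis of the GP method rests on the inequality $\|u^\dagger\|_\U\le\|u^*\|_\U$. The following lemma shows that the SGP method keeps this inequality when $\gamma\ge\nu$.

\begin{lemma}\label{lem:energy}
If $\gamma\ge\nu$, then every minimizer satisfies
\begin{equation}\label{energy}
\|u^\dagger\|_\U\le\|u^*\|_\U,\qquad |[\bpsi,u^\dagger]-\bz^\dagger|^2\le\gamma\|u^*\|_\U^2 .
\end{equation}
Moreover, for every closed subspace $H\subset\U$ with orthogonal projection $\Pi_H$,
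\begin{equation}\label{oracle}
\|u^\dagger-u^*\|_\U\le2\dist_\U(u^*,H)+\big(2\|u^*\|_\U\,\|\Pi_H(u^\dagger-u^*)\|_\U\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For $\gamma=0$, \eqref{energy} holds because $u^*$ is feasible. Let $\gamma>0$ and $Su:=[\bpsi,u]$. We have $\mathcal K(\bpsi,\bpsi)-\mathcal Q(\bpsi,\bpsi)=S(I-\Pi)S^*$, so $\|S(I-\Pi)\|^2=\nu$. The pair $(\Pi u^*,Su^*)$ is feasible, and its objective value is at most
\[
\nu\|(I-\Pi)u^*\|_\U^2+\gamma\|\Pi u^*\|_\U^2\le\gamma\|u^*\|_\U^2 .
\]
This gives \eqref{energy}. With $v=u^\dagger-u^*$, the first inequality in \eqref{energy} implies
\[
\|v\|_\U^2\le-2\langle u^*,v\rangle_\U\le2\dist_\U(u^*,H)\|v\|_\U+2\|u^*\|_\U\|\Pi_Hv\|_\U .
\]
Solving this quadratic inequality yields \eqref{oracle}.
\end{proof}

Our sampling model follows the experiments of \cite{MY}. Taking the first points of an independent sample has the same law as taking a uniform subsample.

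\begin{hyp}\label{hyp:points}
One sequence of independent points is drawn uniformly from $\Omega$, and another from a probability measure $\mu_\Gamma$ with support $\Gamma$. The samples are their first $N_\Omega$ and $N_\Gamma$ terms. The inducing points are their first $M_\Omega\le N_\Omega$ and $M_\Gamma\le N_\Gamma$ terms. The ratios $N_\Gamma/N_\Omega$ and $M_\Gamma/M_\Omega$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.
\end{hyp}

The next theorem adapts the weak compactness argument of \cite{CHOS,BEH} to the sparse method. It needs no stability estimate.

\begin{theorem}\label{thm:conv}
Let Assumption \ref{hyp:points} hold, and let $u^*$ be the only solution of \eqref{pde} in $\U$. Almost surely, the following holds as $M\to\infty$. We have $\tau/N\to0$, and
\[
\|u^\dagger-u^*\|_\U\to0
\]
for all minimizers, provided that $\gamma\ge\nu$ and $\gamma/N\to0$. In particular, this applies to $\gamma=\tau$.
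\end{theorem}

\begin{proof}
We treat the interior points; the boundary points are handled identically. Put $\Psi_xu=\bL u(x)$ and $\Sigma_N=N_\Omega^{-1}\sum_{x\in X_\Omega}\Psi_x^*\Psi_x$. The summands are bounded in the separable Banach space of trace-class operators. By the strong law of large numbers, almost surely $\Sigma_N\to\Sigma:=\mathbb E\,\Psi_x^*\Psi_x$ in trace norm, and the empirical measures of the points converge weakly. In particular, the two sequences of points are dense in $\overline\Omega$ and $\Gamma$.

The projections $\Pi$ converge strongly to a projection $\Pi_\infty$. If $\Pi_\infty v=0$, then $\bL v$ vanishes on a dense set, and hence $\Sigma v=0$. Therefore $\tr((I-\Pi)\Sigma_N)\to0$. The interior samples contribute $N_\Omega\tr((I-\Pi)\Sigma_N)$ to $\tau$, so $\tau/N\to0$.

By \eqref{energy}, the minimizers are bounded. Let $u$ be the weak limit of a subsequence. Since $\Sigma$ is compact, $\langle\Sigma_N(u^\dagger-u),u^\dagger-u\rangle_\U\to0$. Together with \eqref{energy}, this gives
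\begin{equation}\label{meansq}
\frac1{N_\Omega}\sum_{x\in X_\Omega}|\bL u(x)-z_x^\dagger|^2\to0 .
\end{equation}
Suppose that $\mathcal P(u)\ne f$ somewhere. By continuity, there are a nonempty open set $O\subset\Omega$ and $\rho>0$ such that $P(x,z)\ne f(x)$ whenever $x\in O$ and $|z-\bL u(x)|<\rho$. Each sample in $O$ then contributes at least $\rho^2$ to the sum in \eqref{meansq}. This is impossible, because $O$ eventually contains a fixed positive fraction of the samples.

Thus $u$ solves \eqref{pde}, and $u=u^*$. The whole sequence therefore converges weakly to $u^*$. Since $\|u^\dagger\|_\U\le\|u^*\|_\U$, it converges strongly.
\end{proof}

\subsection{Error Bounds for the Gaussian Kernel}
We now describe the setting of the sharp estimates. Other lengthscales and anisotropic Gaussian kernels reduce to it by a linear change of variables.

\begin{hyp}\label{hyp:gauss}
We have $d\ge2$ and $K(x,y)=e^{-|x-y|^2/2}$, and the following hold.
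\begin{enumerate}
\item[(a)] All $L_i$ and $L_i^b$ are differential operators with constant coefficients and order at most $m$. The operators $L_1,\dots,L_D$ are linearly independent.
\item[(b)] $P$ and $B$ extend to entire functions of $(x,z)$.
\item[(c)] $\Gamma$ is a finite union of patches $\chi(G)$. Here $G\subset\R^{d-1}$ is compact, and $\chi$ is a rational map whose denominator has no zeros on $G$. For each patch, $\mu_\Gamma$ dominates a positive multiple of the image under $\chi$ of the uniform measure on some cube in $G$.
\end{enumerate}
\end{hyp}

Condition (b) allows variable coefficients, and polynomial, exponential, and trigonometric nonlinearities. Condition (c) holds for polytopes and balls with their normalized surface measures. On $\Gamma$ we measure only tangential derivatives: from now on, $\|v\|_{s,\Gamma}$ means the maximum of $\|v\circ\chi\|_{s,G}$ over the patches.

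The last assumption is a stability estimate in the spirit of \cite{BCHOS}. It may lose any finite number of derivatives. We fix a radius $R>0$.

\begin{hyp}\label{hyp:stab}
There are an integer $s\ge0$ and a constant $C$ such that, whenever $\|u\|_\U,\|v\|_\U\le R$,
\[
\|u-v\|_{L^1(\Omega)}\le C\big(\|\mathcal P(u)-\mathcal P(v)\|_{s,\Omega}+\|\mathcal B(u)-\mathcal B(v)\|_{s,\Gamma}\big).
\]
\end{hyp}

By \cite{SHS}, the Gaussian RKHS consists of the functions
\begin{equation}\label{fock}
u=e^{-|x|^2/2}F,\qquad F=\sum_\beta F_\beta x^\beta,\qquad \|u\|_\U^2=\|F\|_{\mathcal F}^2:=\sum_\beta\beta!\,F_\beta^2<\infty .
\end{equation}
Thus the spaces $H_l:=e^{-|x|^2/2}\PP_l$ have a dense union in $\U$. The following theorem is our main result. We prove it in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{hyp:points}--\ref{hyp:stab} hold, and fix $\varepsilon\in(0,1/4)$ and an integer $t\ge0$. There are $c>0$ and $n_0$ with the following property. If $n_0\le n\le\min\{N_\Omega,DM_\Omega\}$, then with probability at least $1-\exp(-cn^{1-1/d})$ the interval
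\begin{equation}\label{window}
\nu\le\gamma\le Ne^{-(2-\varepsilon)\Lambda(n)}
\end{equation}
contains $\gamma=\tau$. On the same event, for all $\gamma$ in this interval, all $u^*$ with $\|u^*\|_\U\le R$, and all minimizers of \eqref{sgp} with the data of $u^*$,
\begin{align}
\|u^\dagger-u^*\|_{t,\Omega}&\le e^{-(1-\varepsilon)\Lambda(n)},\label{supbound}\\
\|u^\dagger-u^*\|_\U&\le2\dist_\U(u^*,H_l)+e^{-\varepsilon\Lambda(n)},\qquad l=\big\lfloor(1-4\varepsilon)(d!\,n)^{1/d}\big\rfloor .\label{Ubound}
\end{align}
\end{theorem}

Inequality \eqref{Ubound} bounds the same quantity as \cite[Theorem 3.7]{MY}, but its right-hand side depends only on $u^*$ and $n$. Since $\dim H_l\sim(1-4\varepsilon)^dn$, the method is within a factor of $2$ of the best approximation from an explicit space of dimension almost $n$, up to the last term.

\subsection{The Nystr\"om Error}
The bound in \cite[Theorem 3.10]{MY} is algebraic in $M$. For the Gaussian kernel, the decay is much faster, and it improves with the number of operators. The proof is also in Appendix \ref{app:upper}.

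\begin{theorem}\label{thm:nys}
Let Assumptions \ref{hyp:points} and \ref{hyp:gauss} hold, and fix $\varepsilon\in(0,1/4)$. There are $c>0$ and $n_0$ such that, for $n_0\le n\le DM_\Omega$, with probability at least $1-\exp(-cn^{1-1/d})$,
\[
\nu\le\tau\le Ne^{-(2-\varepsilon)\Lambda(n)} .
\]
\end{theorem}

\subsection{The Minimal Number of Inducing Points}
Each term in $\min\{N_\Omega,DM_\Omega\}$ corresponds to an obstruction. The next theorem, proved in Appendix \ref{app:lower}, holds for arbitrary positions of the points and any number of boundary points.

\begin{theorem}\label{thm:low}
Let Assumption \ref{hyp:gauss} hold, and fix $\varepsilon>0$. There is $n_0$ such that the following hold for all $n\ge n_0$ and $r>0$, with $l=\lceil(1+\varepsilon)(d!\,n)^{1/d}\rceil$.
\begin{enumerate}
\item[(i)] If $N_\Omega\le n$, there is $u\in H_l$ with $\|u\|_\U=r$ and $\|u\|_{0,\Omega}\ge re^{-(1+\varepsilon)\Lambda(n)}$ such that $\mathcal P(u)=\mathcal P(-u)$ on $X_\Omega$ and $\mathcal B(u)=\mathcal B(-u)$ on $\Gamma$.
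\item[(ii)] If $DM_\Omega\le n$, then $H_l$ contains a function of norm $r$ that is orthogonal to $\U_Q$. Moreover, there is $u\in\U$ with $\|u\|_\U=r$ and
\[
\inf_{v\in\U_Q}\|u-v\|_{0,\Omega}\ge re^{-(1+\varepsilon)\Lambda(n)} .
\]
\end{enumerate}
\end{theorem}

In case (i), the solutions $u$ and $-u$ produce identical data. For one of them, any method that uses only these data has an error at least as large as $u$, in every norm.

We can now answer Problem \ref{prob}. Let $\mathcal E_{\rm SGP}$ be the supremum of $\|u^\dagger-u^*\|_{0,\Omega}$ over $\|u^*\|_\U\le R$ and all minimizers with $\gamma=\tau$. Let $\mathcal E_{\rm GP}$ be the same quantity for the GP method on the same samples.

\begin{corollary}\label{cor}
Let Assumptions \ref{hyp:points}--\ref{hyp:stab} hold. As $M\to\infty$, in probability,
\[
\frac{-\log\mathcal E_{\rm SGP}}{\Lambda(\min\{N_\Omega,DM_\Omega\})}\to1,\qquad \frac{-\log\mathcal E_{\rm GP}}{\Lambda(N_\Omega)}\to1 .
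\]
If $M_\Omega/N_\Omega\to\rho\in(0,1]$, then
\[
\frac{\log\mathcal E_{\rm SGP}}{\log\mathcal E_{\rm GP}}\to\min\{1,D\rho\}^{1/d}.
\]
This limit cannot be increased by another choice of $\gamma$, or by another placement of the inducing points that is independent of $u^*$.
\end{corollary}

\begin{proof}
Take $n=\min\{N_\Omega,DM_\Omega\}$. Combine \eqref{supbound} with the applicable case of Theorem \ref{thm:low}, and let $\varepsilon\to0$. The GP method is the case $M=N$, where $\tau=0$. The third limit follows from \eqref{Lambda}. The last claim holds because Theorem \ref{thm:low} applies to all positions of the points and all elements of $\U_Q$.
\end{proof}

\begin{remark}
The degree $l$ in \eqref{Ubound} is also sharp. For $b>0$, consider the solutions with $\|u^*\|_\U\le R$ and $\dist_\U(u^*,H_j)\le Re^{-bj}$ for all $j$. This class contains every element of $H_l$ of norm $Re^{-bl}$. By \eqref{Ubound} and Theorem \ref{thm:low} with $r=Re^{-bl}$, the worst-case error in $\U$ over the class is $\exp(-(b+o(1))(d!\,n)^{1/d})$, with $n=\min\{N_\Omega,DM_\Omega\}$. The threshold is again $1/D$.
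\end{remark}

\section{Examples}\label{sec:examples}

We verify Assumption \ref{hyp:stab} for two equations from \cite{MY}. Assumption \ref{hyp:gauss} is immediate in both cases. We report no new computations.

\subsection{The Elliptic Model Problem}
Consider \eqref{model}. Let $\|u\|_\U,\|v\|_\U\le R$, $w=u-v$, and $\boldsymbol b=\frac12(u+v)(1,1)$. Then
\[
\mathcal P(u)-\mathcal P(v)=A_{\boldsymbol b}w:=\Delta w-\operatorname{div}(\boldsymbol bw).
\]
The operator $A_{\boldsymbol b}:H_0^1(\Omega)\to H^{-1}(\Omega)$ is invertible, because its adjoint $\Delta+\boldsymbol b\cdot\nabla$ is invertible for bounded $\boldsymbol b$ \cite[Theorem 8.3]{GT}. The fields $\boldsymbol b$ lie in a compact subset of $C(\overline\Omega)^2$, so the inverses are uniformly bounded.

Let $h$ be the harmonic function with the boundary values of $w$. Then $|h|\le\|w\|_{0,\Gamma}$, $w-h\in H^1_0(\Omega)$, and
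\[
A_{\boldsymbol b}(w-h)=\mathcal P(u)-\mathcal P(v)+\operatorname{div}(\boldsymbol bh).
\]
This proves Assumption \ref{hyp:stab} with $s=0$, for every $R$.

The threshold is therefore $1/3$. For $N=4800$, it corresponds to $M=1600$, and \cite[Section 4.1]{MY} reports no loss of accuracy once $M$ exceeds $2000$. The comparison is only qualitative, since that experiment has a finite size, a fixed nugget, and a solution outside the Gaussian RKHS.

\subsection{The Viscous Burgers Equation}
Let $\mathcal P(u)=\partial_tu+u\partial_xu-\sigma\partial_x^2u$ with $\sigma>0$ on a space-time rectangle, with Dirichlet data on the parabolic boundary $\Gamma$. The difference $w=u-v$ satisfies
\[
\partial_tw+u\,\partial_xw+(\partial_xv)w-\sigma\partial_x^2w=\mathcal P(u)-\mathcal P(v).
\]
The coefficients are bounded in terms of $R$, so the parabolic maximum principle gives Assumption \ref{hyp:stab} with $s=0$. Here $\bL=(\mathrm{Id},\partial_t,\partial_x,\partial_x^2)$, and the threshold is $1/4$.

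\section{Conclusion and Future Work}\label{sec:concl}

With the choice $\gamma=\tau$, the SGP method converges in the RKHS norm for general kernels. For the Gaussian kernel, an interior inducing point is worth $D$ interior samples in the convergence exponent. Uniform subsampling is then optimal to leading order among placements that do not depend on the solution.

Several questions remain. Our results concern global minimizers in exact arithmetic and, like the analysis in \cite{MY}, solutions in $\U$. The upper bounds do not cover $\gamma<\nu$, and we have not identified the next term in the exponent. It would also be useful to treat PDE systems, periodic kernels, and nonlinearities that are analytic but not entire. Finally, inducing points adapted to the solution are not subject to Theorem \ref{thm:low}(ii), and they may allow a ratio below $1/D$.

\appendix

\section{Sampling Inequalities for Polynomials}\label{app:sampling}

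Up to and including Proposition \ref{pro:norming}, the dimension $d\ge1$ is arbitrary. The operators $L_1,\dots,L_D$ are as in Assumption \ref{hyp:gauss}(a).

We begin with standard facts. For a fixed bounded set $E$, a fixed cube $I$, a fixed $s$, and $p\in\PP_k$ with $k\ge1$,
\begin{equation}\label{coef}
\|p\|_{s,E}\le e^{Ck}\|p\|,\qquad \|p\|\le e^{Ck}\|p\|_{0,I}.
\end{equation}
The first bound is immediate. For the second, apply Bernstein's estimate for the complex growth of a polynomial bounded on an interval in each variable, and then use Parseval's identity on the unit torus.

The Remez inequality of \cite{BG} states that $\|p\|_{0,I}\le(4d|I|/|E|)^k\|p\|_{0,E}$ for every $E\subset I$ of positive measure. Let $\mu$ be the uniform measure on a bounded open set, and take a cube $I$ containing that set. Applying the inequality to a sublevel set of $|p|$ in $I$ and using \eqref{coef}, we get
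\begin{equation}\label{remez}
\mu\big\{|p|<e^{-k(C+\lambda)}\|p\|\big\}\le e^{-\lambda}\quad\text{for all }\lambda\ge0,\qquad\text{and so}\qquad\|p\|\le e^{Ck}\|p\|_{L^1(\mu)} .
\end{equation}

The first lemma shows that $L_1,\dots,L_D$ are quantitatively independent on every subspace that fills a fixed proportion of $\PP_k$.

\begin{lemma}\label{lem:wronski}
For each $\eta>0$ there are $c>0$ and $k_0$ with the following property. If $k\ge k_0$ and $W\subset\PP_k$ is a subspace with $\dim W\ge\eta k^d$, then there are $p_1,\dots,p_D\in W$ with
\[
\|p_j\|\le1\qquad\text{and}\qquad\big\|\det(L_ip_j)_{i,j=1}^D\big\|\ge c .
\]
\end{lemma}

\begin{proof}
Suppose not. Then there are subspaces $W=W_k$, along a sequence $k\to\infty$, for which the supremum of $\|\det(L_ip_j)\|$ over $p_j\in W$ with $\|p_j\|\le1$ tends to zero. By multilinearity, this remains true after complexifying $W$, which we now do.

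Put $\bar k=k+1$ and $\eta'=2^{-d}\eta$, so that $\dim W\ge\eta'\bar k^d$. Fix an integer $T$ so large that, with $J=50T$,
\begin{equation}\label{Tchoice}
r:=\lceil\eta'T^d/2\rceil>mJ^{d-1},\qquad e^{-2J}<\frac{\eta'}{2T^d}.
\end{equation}

\textbf{Step 1.} We find a small region where many elements of $W$ are visible. Let $\omega=e^{2\pi i/\bar k}$. For $\zeta$ in the unit torus of $\mathbb C^d$, define $E_\zeta:W\to\mathbb C^{T^d}$ by
\[
E_\zeta p=\bar k^{-d/2}\big(p(\zeta_1\omega^{a_1},\dots,\zeta_d\omega^{a_d})\big)_{a\in\{0,\dots,T-1\}^d}.
\]
For $\bar k\ge T$, the discrete Parseval identity gives $\|E_\zeta\|\le1$. The average over $\zeta$ of the squared Hilbert--Schmidt norm of $E_\zeta$ is $\bar k^{-d}T^d\dim W\ge\eta'T^d$. Choose $\zeta$ at which this average is reached or exceeded.

The squared singular values below $\eta'/2$ sum to at most $\eta'T^d/2$, and the others are at most $1$. Hence at least $r$ of them are at least $\eta'/2$. We obtain orthonormal $p_1,\dots,p_r\in W$ such that $|E_\zeta\sum_jc_jp_j|^2\ge\eta'/2$ for every unit vector $c\in\mathbb C^r$.

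\textbf{Step 2.} We rescale and pass to the limit. Put $F_j^{(k)}(y)=\bar k^{-d/2}p_j(\zeta+y/\bar k)$. For a polynomial $p$ of degree at most $k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{growth}
|p(z)|\le(k+1)^{d/2}\max\{1,|z|_\infty\}^k\|p\| .
\end{equation}
The evaluation points of $E_\zeta$ correspond to points with $|y|_\infty\le2\pi T$. Therefore, for $|c|=1$, the function $F=\sum_jc_jF_j^{(k)}$ satisfies
\begin{equation}\label{twosided}
|F(y)|\le e^{|y|_\infty}\ \text{ on }\mathbb C^d,\qquad\max_{|y|_\infty\le2\pi T}|F(y)|^2\ge\frac{\eta'}{2T^d}.
\end{equation}
By Montel's theorem, a subsequence of $F_j^{(k)}$ converges locally uniformly to an entire function $F_j$, for each $j\le r$. The unit combinations of the $F_j$ still satisfy \eqref{twosided}.

No such combination $F$ vanishes to order $J$ at the origin. Otherwise, the Schwarz lemma on complex lines would give
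\[
|F(y)|\le(2\pi T/J)^Je^J\le e^{-J}\qquad\text{for }|y|_\infty\le2\pi T,
\]
contrary to \eqref{Tchoice} and \eqref{twosided}.

Order $\mathbb Z^d$ first by the sum of the coordinates and then lexicographically. This order is invariant under translations. By Gaussian elimination, we may replace the $F_j$ by unit combinations whose lowest Taylor exponents $\beta_1,\dots,\beta_r$ are distinct. All of them lie in $\{0,\dots,J-1\}^d$. We apply the same combinations to the $p_j$, which keeps $\|p_j\|=1$.

\textbf{Step 3.} We select $D$ functions with a nonzero Wronskian. An invertible recombination of the $L_i$ multiplies the determinant by a fixed nonzero constant. We may therefore assume that the symbols of the $L_i$ have distinct highest exponents $\alpha_1,\dots,\alpha_D$. Let $L_i^0$ be the homogeneous part of $L_i$ of order $|\alpha_i|$.

Write $\partial^\alpha y^\beta=(\beta)_\alpha\,y^{\beta-\alpha}$. The falling factorials $\beta\mapsto(\beta)_{\alpha_i}$ are linearly independent polynomials of degree at most $m$. By the Schwartz--Zippel lemma, a nonzero combination of them has at most $mJ^{d-1}<r$ zeros in $\{0,\dots,J-1\}^d$. The $D\times r$ matrix $((\beta_j)_{\alpha_i})$ thus has rank $D$. We relabel so that its first $D$ columns are independent.

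Every exponent in $L_i^0F_j$ is at least $\beta_j-\alpha_i$. Only the highest term of $L_i^0$, acting on the lowest term of $F_j$, can produce that exponent. Consequently, the coefficient of $y^{\sum_{j\le D}(\beta_j-\alpha_j)}$ in $\det(L_i^0F_j)_{i,j\le D}$ is a nonzero multiple of $\det((\beta_j)_{\alpha_i})_{i,j\le D}$. So there is $y\in\mathbb C^d$ with $\det(L_i^0F_j)(y)\ne0$.

\textbf{Step 4.} We return to $W$. Along the subsequence,
\[
\bar k^{-|\alpha_i|-d/2}(L_ip_j)(\zeta+y/\bar k)\to L_i^0F_j(y).
\]
Thus $w=\det(L_ip_j)_{i,j\le D}$ satisfies $|w(\zeta+y/\bar k)|\ge c\bar k^{dD/2}$ for large $k$. On the other hand, $w$ has degree at most $Dk$, so \eqref{growth} gives $|w(\zeta+y/\bar k)|\le C\bar k^{d/2}\|w\|$. Hence $\|w\|$ does not tend to zero, which is a contradiction.
\end{proof}

We use the lemma to show that random points work with an arbitrarily small relative oversampling.

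\begin{pro}\label{pro:norming}
Let $\mu$ be the uniform measure on a bounded open set, and let $\delta>0$. There are $c,C,k_0$ with the following property. Let $k\ge k_0$, and let $X$ consist of $M\ge(1+\delta)k^d/(D\,d!)$ independent points with law $\mu$. Then, with probability at least $1-e^{-ck^d}$,
\[
\|\bL p\|\le e^{Ck}\,|\bL p|_X\qquad\text{for all }p\in\PP_k .
\]
\end{pro}

\begin{proof}
Equip $V=\{\bL p:p\in\PP_k\}$ with the coefficient norm. Let $A_x:V\to\R^D$ be evaluation at $x$, so that $\|A_x\|\le e^{Ck}$ on the support of $\mu$. Put $d_k=\dim\PP_k$, $\eta=\delta/(4D\,d!)$, and
\[
J_1=\big\lfloor(d_k-\eta k^d)_+/D\big\rfloor,\qquad J=J_1+\lceil2\eta k^d\rceil+D .
\]
For large $k$, we have $J\le M$. Set $a_j=D$ for $j\le J_1$ and $a_j=1$ for $J_1<j\le J$. Then
\begin{equation}\label{weights}
\sum_{j\le J}a_j\ge d_k+\eta k^d .
\end{equation}
Let $\theta=e^{-Tk}$, where $T>0$ will be chosen in Step 2. Until then, no constant depends on $T$. Define
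\[
G_j=\theta I+\sum_{i\le j}A_{x_i}^*A_{x_i},\qquad
\Delta_j=\log\frac{\det G_j}{\det G_{j-1}}=\log\det\big(I_D+A_{x_j}G_{j-1}^{-1}A_{x_j}^*\big).
\]
Let $\mathcal A_j$ be the event that $G_j$ has an eigenvalue at most $2\theta$. These events decrease with $j$.

\textbf{Step 1.} We claim that, on $\mathcal A_{j-1}$ and for all $\lambda\ge0$,
\begin{equation}\label{increment}
\Pr\big(\Delta_j<k(a_jT-C_1-2D\lambda)\ \big|\ x_1,\dots,x_{j-1}\big)\le e^{-\lambda}.
\end{equation}

First let $j\le J_1$. The space $W=\{p\in\PP_k:\bL p(x_i)=0\text{ for }i<j\}$ has dimension at least $\eta k^d$. Take $p_1,\dots,p_D\in W$ from Lemma \ref{lem:wronski}, and let $w\in\PP_{Dk}$ be the corresponding determinant. Define $Y:\R^D\to V$ by $Yc=\sum_ic_i\bL p_i$. Then $\|Y\|\le e^{Ck}$, and $G_{j-1}$ acts as $\theta I$ on the range of $Y$. It follows that $G_{j-1}^{-1}\succeq\theta^{-1}\|Y\|^{-2}YY^*$. Since $\det(A_xY)=w(x)$, we obtain
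\[
\Delta_j\ge DTk-Ck+2\log|w(x_j)| .
\]
As $\|w\|\ge c$, the claim follows from \eqref{remez}.

Now let $j>J_1$. On $\mathcal A_{j-1}$, take a unit eigenvector $v\in V$ of $G_{j-1}$ with eigenvalue at most $2\theta$. Then
\[
\Delta_j\ge\log\Big(1+\frac{|v(x_j)|^2}{2\theta}\Big)\ge Tk-\log2+2\log|v(x_j)| .
\]
Some component of $v$ has norm at least $D^{-1/2}$. Applying \eqref{remez} to that component completes the proof of \eqref{increment}.

\textbf{Step 2.} We compare these increments with the largest possible determinant. Put $\xi_j=(a_jT-C_1-\Delta_j/k)_+/(2D)$ on $\mathcal A_{j-1}$, and $\xi_j=0$ elsewhere. By \eqref{increment}, $\mathbb E[e^{\xi_j/2}\mid x_1,\dots,x_{j-1}]\le2$. Markov's inequality gives
\[
\Pr\Big(\sum_{j\le J}\xi_j>4J\Big)\le2^Je^{-2J}\le e^{-J}.
\]
Suppose that $\mathcal A_J$ occurs and $\sum_j\xi_j\le4J$. We have $\|G_J\|\le e^{C_2k}$ and $\dim V\le d_k$. With \eqref{weights}, this yields
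\[
(d_k+\eta k^d)T-(C_1+8D)J\le\frac1k\sum_{j\le J}\Delta_j=\frac1k\log\det(G_J/\theta)\le d_k(T+C_2).
\]
Since $d_k,J\le Ck^d$, we get $\eta T\le C_3$. We now fix $T>C_3/\eta$ and conclude that $\Pr(\mathcal A_J)\le e^{-J}$. Outside $\mathcal A_J$,
\begin{equation}\label{block}
\sum_{j\le J}|\bL p(x_j)|^2\ge\theta\|\bL p\|^2\qquad\text{for all }p\in\PP_k .
\end{equation}

\textbf{Step 3.} The list $X$ contains $\lfloor M/J\rfloor\ge M/(2J)$ disjoint blocks of length $J$. By Markov's inequality, with probability at least $1-2e^{-J}$, at least half of the blocks satisfy \eqref{block}. In that case $|\bL p|_X^2\ge\theta\|\bL p\|^2/(4J)$ for all $p\in\PP_k$. Since $2\eta k^d\le J\le Ck^d$, the proposition follows.
\end{proof}

We next apply the proposition to the points of the SGP method. Given $\varepsilon\in(0,1/4)$ and $n$, put
\begin{equation}\label{degrees}
\delta=\varepsilon/8,\qquad k=\big\lfloor(1-2\delta)(d!\,n)^{1/d}\big\rfloor,\qquad j=\big\lfloor\delta(d!\,n)^{1/d}\big\rfloor .
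\end{equation}
As $n\to\infty$, we have
\begin{equation}\label{scales}
k^{-k/2}=e^{-(1-\varepsilon/4+o(1))\Lambda(n)},\qquad e^{Ck}=e^{o(\Lambda(n))}.
\end{equation}

\begin{corollary}\label{cor:sampling}
Let Assumptions \ref{hyp:points} and \ref{hyp:gauss} hold, fix $s$, and let $n$ be large. Each of the following statements holds for all $p\in\PP_{k+j}$ simultaneously, with probability at least $1-\exp(-cn^{1-1/d})$.
\begin{enumerate}
\item[(a)] If $n\le DM_\Omega$, then $\|\bL p\|_{0,\Omega}\le e^{Ck}|\bL p|_{\widehat X_\Omega}$ and $\|p\|_{s,\Gamma}\le e^{Ck}|p|_{\widehat X_\Gamma}$.
\item[(b)] If $n\le N_\Omega$, then $\|p\|_{s,\Omega}\le e^{Ck}|p|_{X_\Omega}$ and $\|p\|_{s,\Gamma}\le e^{Ck}|p|_{X_\Gamma}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $n\ge(1+\delta)(k+j)^d/d!$. The interior bounds follow from \eqref{coef} and Proposition \ref{pro:norming}, applied to $\bL$ in (a) and to the single operator $\mathrm{Id}$ in (b).

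In either case, the boundary list $X$ has length $J\ge n/(D\kappa)$. Fix a patch $\chi(G)$, and let $h$ be the denominator of $\chi$. By Assumption \ref{hyp:gauss}(c), $\mu_\Gamma$ is a mixture in which the image of a uniform measure on a cube has a weight $a>0$. We generate the points from this mixture. Except with probability $e^{-cJ}$, at least $aJ/2$ of them come from that component. Conditionally on which ones do, they have the form $\chi(y_i)$ with independent uniform points $y_i$ in the cube.

The function $\tilde p=h^{k+j}\,(p\circ\chi)$ is a polynomial of degree at most $Ck$ in $d-1$ variables. Since $J/k^{d-1}\to\infty$, Proposition \ref{pro:norming} applies in dimension $d-1$ to the operator $\mathrm{Id}$. Except with probability $e^{-ck^{d-1}}$, it gives $\|\tilde p\|\le e^{Ck}|p|_X$ for all $p$. As $h$ has no zeros on $G$, we also have $\|p\circ\chi\|_{s,G}\le e^{Ck}\|\tilde p\|$. A union bound over the patches finishes the proof.
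\end{proof}

\section{Proofs for the Upper Bounds}\label{app:upper}

We need two estimates for Taylor polynomials. Choose $\rho_0$ so that the ball $\{|z|<\rho_0\}$ of $\mathbb C^d$ contains the complex $1$-neighborhood of $\Omega$. Let $h$ be entire, with $|h|\le A$ on the ball of radius $\rho\ge2\rho_0$. By Cauchy's estimate on complex lines, the homogeneous part of $h$ of degree $i$ is at most $A(\rho_0/\rho)^i$ on the smaller ball. Summing over $i>k$ and differentiating, we get, for each fixed $s$,
\begin{equation}\label{cauchy}
\|h-T_kh\|_{s,\Omega}\le CA(\rho_0/\rho)^k .
\end{equation}

Let $v\in\U$, and let $h$ be either $v$ or $e^{|x|^2/2}v$. By \eqref{fock} and the Cauchy--Schwarz inequality, $h$ is entire and $|h(z)|\le e^{|z|^2}\|v\|_\U$. We take $\rho=\sqrt k$ in \eqref{cauchy} and then use \eqref{remez}. For large $k$, this gives
\begin{align}
\|h-T_kh\|_{s,\Omega}&\le e^{Ck}k^{-k/2}\|v\|_\U,\label{tail}\\
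\|T_kh\|&\le e^{Ck}\big(\|v\|_{L^1(\Omega)}+k^{-k/2}\|v\|_\U\big).\label{head}
\end{align}
By the chain rule, we also have $\|\cdot\|_{s,\Gamma}\le C\|\cdot\|_{s,\Omega}$ for entire functions. In both proofs below, $k$ and $j$ are given by \eqref{degrees}.

\begin{proof}[Proof of Theorem \ref{thm:nys}]
A function $v$ is orthogonal to $\U_Q$ exactly when $[\bphi,v]=0$. Therefore
\[
\tau=\sum_i\|(I-\Pi)\mathcal K\psi_i\|_\U^2=\sum_i\sup\big\{[\psi_i,v]^2:\ \|v\|_\U\le1,\ [\bphi,v]=0\big\}.
\]
Take such a $v$, and put $p=T_kv$. By \eqref{tail}, both $|\bL p|_{\widehat X_\Omega}$ and $|\bL^bp|_{\widehat X_\Gamma}$ are at most $e^{Ck}k^{-k/2}$. We apply Corollary \ref{cor:sampling}(a) to $p$ in the interior and to each $L_i^bp$ on the boundary. Using \eqref{tail} once more, we obtain
\[
\|\bL v\|_{0,\Omega}+\|\bL^bv\|_{0,\Gamma}\le e^{Ck}k^{-k/2}.
\]
Hence $\tau\le Ne^{Ck}k^{-k}$, and \eqref{scales} gives the claim.
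\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the intersection of the two events in Corollary \ref{cor:sampling}, which does not depend on $u^*$ or $\gamma$. By the preceding proof, $\tau$ satisfies \eqref{window} on this event. Put $v=u^\dagger-u^*$ and $E=\|v\|_{L^1(\Omega)}$. Lemma \ref{lem:energy} gives $\|u^\dagger\|_\U\le R$, so $\|v\|_\U\le2R$.

\textbf{Step 1.} We bound the residual $r=\mathcal P(u^\dagger)-\mathcal P(u^*)$ at the samples. For $x\in X_\Omega$, the constraint in \eqref{sgp} gives $r(x)=P(x,\bL u^\dagger(x))-P(x,z_x^\dagger)$. It follows that
\[
|r(x)|\le C|\bL u^\dagger(x)-z_x^\dagger| .
\]
Indeed, if the distance on the right is at most $1$, we use that $P$ is Lipschitz on bounded sets. Otherwise, we use that $r$ is bounded on $\Omega$ in terms of $R$. By \eqref{energy} and Assumption \ref{hyp:points},
\begin{equation}\label{discres}
|r|_{X_\Omega}\le C\sqrt{\gamma/N}.
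\end{equation}

\textbf{Step 2.} We approximate $r$ by a polynomial whose degree is only slightly above $k$. Write
\[
r=\boldsymbol a\cdot\bL v,\qquad \boldsymbol a(x)=\int_0^1\nabla_zP\big(x,\bL u^*(x)+\lambda\bL v(x)\big)\,d\lambda .
\]
The function $\boldsymbol a$ is entire. On the complex ball of radius $\rho$, it is bounded by a number $A(\rho)$ that is independent of $u^*$ and $u^\dagger$. By \eqref{cauchy},
\[
\|\boldsymbol a-T_j\boldsymbol a\|_{s,\Omega}\le\omega_j:=C\inf_{\rho\ge2\rho_0}A(\rho)(\rho_0/\rho)^j .
\]
Since $\rho$ is arbitrary, $\omega_j^{1/j}\to0$. As $j\ge ck$, we deduce that
\begin{equation}\label{absorb}
e^{Ck}\omega_j\to0\qquad\text{for every fixed }C .
\end{equation}
The polynomial $p=T_j\boldsymbol a\cdot\bL T_kv$ belongs to $\PP_{k+j}$, and
\[
r-p=\boldsymbol a\cdot\bL(v-T_kv)+(\boldsymbol a-T_j\boldsymbol a)\cdot\bL T_kv .
\]
From \eqref{coef}, \eqref{tail}, and \eqref{head}, we get
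\begin{equation}\label{respoly}
\|r-p\|_{s,\Omega}\le e^{Ck}\big(k^{-k/2}+\omega_jE\big).
\end{equation}
The number $\omega_j$ may be much larger than $k^{-k/2}$. It does no harm because it is multiplied by the error $E$.

\textbf{Step 3.} We close the estimate. Corollary \ref{cor:sampling}(b) applied to $p$, together with \eqref{discres} and \eqref{respoly}, gives
\[
\|r\|_{s,\Omega}\le e^{Ck}\big(\sqrt{\gamma/N}+k^{-k/2}+\omega_jE\big).
\]
Steps 1 and 2 apply equally to $B$, $\bL^b$, and $X_\Gamma$, after enlarging $A(\rho)$. They give the same bound for $\|\mathcal B(u^\dagger)-\mathcal B(u^*)\|_{s,\Gamma}$. By Assumption \ref{hyp:stab}, $E$ obeys this bound too. For large $n$, \eqref{absorb} lets us move the term containing $E$ to the left. Using \eqref{window} and \eqref{scales}, we obtain
\begin{equation}\label{Ebound}
E+k^{-k/2}\le e^{Ck}\big(\sqrt{\gamma/N}+k^{-k/2}\big)\le e^{-(1-\varepsilon/2-o(1))\Lambda(n)} .
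\end{equation}
By \eqref{coef}, \eqref{tail}, and \eqref{head}, we have $\|v\|_{t,\Omega}\le e^{Ck}(E+k^{-k/2})$. This proves \eqref{supbound}.

\textbf{Step 4.} It remains to treat the RKHS norm. Let $F=e^{|x|^2/2}v$. By \eqref{fock}, $\Pi_{H_l}v=e^{-|x|^2/2}T_lF$. We have $l\le k$ and $l^{l/2}=e^{(1-4\varepsilon+o(1))\Lambda(n)}$. Hence \eqref{head} and \eqref{Ebound} give, for large $n$,
\[
\|\Pi_{H_l}v\|_\U\le\sqrt{l!}\,\|T_lF\|\le l^{l/2}\|T_kF\|\le e^{-3\varepsilon\Lambda(n)} .
\]
Inserting this into \eqref{oracle} with $H=H_l$ proves \eqref{Ubound}.
\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}

We first record an inequality that goes back to Newman and Shapiro \cite{NS}, with a short proof.

\begin{lemma}\label{lem:NS}
Let $q$ be a nonzero real polynomial. There is $C$ such that, for every real polynomial $p$, the equation $q(\partial)F=p$ has an entire solution with real coefficients and $\|F\|_{\mathcal F}\le C\|p\|_{\mathcal F}$.
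\end{lemma}

\begin{proof}
We claim that $\|qG\|_{\mathcal F}\ge c\|G\|_{\mathcal F}$ for all polynomials $G$. The norm has the rotation-invariant form
\[
\|G\|_{\mathcal F}^2=\pi^{-d}\int_{\mathbb C^d}|G(z)|^2e^{-|z|^2}\,dz .
\]
After a real rotation, $q$ is a polynomial in $z_1$ with a constant nonzero leading coefficient. For fixed $z_2,\dots,z_d$, it is that constant times a product of factors $z_1-a$. In one variable, differentiation is the adjoint of multiplication by $z$, so
\[
\|(z-a)G\|_{\mathcal F}^2=\|G'-\bar aG\|_{\mathcal F}^2+\|G\|_{\mathcal F}^2\ge\|G\|_{\mathcal F}^2 .
\]
Applying this to each factor and integrating over $z_2,\dots,z_d$ proves the claim.

The functional $qG\mapsto\langle p,G\rangle_{\mathcal F}$ thus has norm at most $\|p\|_{\mathcal F}/c$. Let $F$ represent it in the closure of its domain. Taking $G=x^\beta$ gives $\partial^\beta q(\partial)F(0)=\partial^\beta p(0)$ for all $\beta$. Hence $q(\partial)F=p$.
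\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
The coordinates of a patch are $d$ rational functions of $d-1$ variables, so they are algebraically dependent. Hence some nonzero polynomial vanishes on $\Gamma$. Let $q$ be its $(m+1)$st power, so that all derivatives of $q$ of order at most $m$ vanish on $\Gamma$. Put
\[
k=\lceil(d!\,n)^{1/d}\rceil,\qquad V=e^{-|x|^2/2}\,q\,\PP_k .
\]
Then $\dim V=\dim\PP_k>n$, and $\bL^bu=0$ on $\Gamma$ for all $u\in V$. For large $n$, we have $V\subset H_{k+\deg q}\subset H_l$. Moreover, $e^{Ck}k^{k/2}=e^{(1+o(1))\Lambda(n)}$ for every fixed $C$.

(i) We use the Borsuk--Ulam theorem, as in the theory of nonlinear widths \cite{DHM}. The map $u\mapsto(\mathcal P(u)(x))_{x\in X_\Omega}$ is continuous from the sphere of radius $r$ in $V$ to $\R^{N_\Omega}$, and $\dim V>N_\Omega$. It therefore takes equal values at some pair $\pm u$. On $\Gamma$, both $\mathcal B(u)$ and $\mathcal B(-u)$ equal $B(\cdot,0)$. Writing $u=e^{-|x|^2/2}F$, we get from \eqref{fock} and \eqref{coef} that
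\[
r\le\sqrt{(k+\deg q)!}\,\|F\|\le e^{Ck}k^{k/2}\|u\|_{0,\Omega}.
\]
This proves (i).

(ii) On $V$, the system $[\bphi,u]=0$ has at most $DM_\Omega<\dim V$ nontrivial equations. This proves the first claim.

For the second, define $\mathcal Tu=q(\partial)(e^{|x|^2/2}u)$. For $y\in\Gamma$ and $|\alpha|\le m$,
\[
\mathcal T\big(\partial_y^\alpha K(\cdot,y)\big)(x)=\partial_y^\alpha\big(q(y)e^{x\cdot y-|y|^2/2}\big)=0 .
\]
So $\mathcal T$ annihilates all boundary basis functions, and $\dim\mathcal T\U_Q\le DM_\Omega<\dim\PP_k$. Fix a nonnegative $\varphi\in C_c^\infty(\Omega)$ that equals $1$ on a cube. We can choose $p\in\PP_k$ with $\|p\|=1$ such that
\[
\int\varphi\,p\,\mathcal Tv\,dx=0\qquad\text{for all }v\in\U_Q .
\]
By Lemma \ref{lem:NS}, there is $F$ with $q(\partial)F=p$ and $\|F\|_{\mathcal F}\le Ck^{k/2}$. Put $u=re^{-|x|^2/2}F/\|F\|_{\mathcal F}$, so that $\|u\|_\U=r$. For every $v\in\U_Q$, integration by parts and \eqref{coef} give
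\[
\frac r{\|F\|_{\mathcal F}}\int\varphi\,p^2\,dx=\int\varphi\,p\,\mathcal T(u-v)\,dx=\int e^{|x|^2/2}(u-v)\,q(-\partial)(\varphi p)\,dx\le e^{Ck}\|u-v\|_{0,\Omega}.
\]
By \eqref{remez}, $\int\varphi p^2\,dx\ge e^{-Ck}$. Therefore $\|u-v\|_{0,\Omega}\ge re^{-Ck}k^{-k/2}$, which proves (ii).
\end{proof}

\end{document}
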